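# How many frequencies of a harmonizable stable process can be recovered from a single path?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary real harmonizable symmetric $\alpha$-stable process is a series of sinusoids with i.i.d. frequencies. Hoang and Spodarev base their non-ergodic inference on the $N$ frequencies with the largest amplitudes, letting the sample size $n$ tend to infinity before $N$. We determine how fast $N$ may grow with $n$. The samples are equidistant, and the density of the aliased frequencies is assumed to be bounded, and bounded away from zero on some interval. For $\alpha>1/2$, the $N$ leading frequencies can be recovered as a set if $N\ll n^{1/(1+\alpha)}$, and in the correct order if $N\ll n^{1/(1+2\alpha)}$. When $N$ is of larger order than the respective threshold, every estimator fails with probability tending to one. For $\alpha\le 1/2$, the critical exponents are $(2\alpha+1)/(4\alpha+1)$ and $(2\alpha+1)/(2\alpha^2+5\alpha+1)$. The transition at $\alpha=1/2$ is caused by nearly colliding frequencies. We also show that the optimal rate for a single frequency is $n^{-1-1/\alpha}$.

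**Keywords:** frequency estimation, harmonizable process, LePage series, lower bound, non-ergodic statistics, stable process, super-resolution

## 1. Introduction

A stationary real symmetric $\alpha$-stable ($S\alpha S$) process is called *harmonizable* if it is the real part of the Fourier transform of an isotropic $S\alpha S$ random measure [14, Chapter 6]. For $0<\alpha<2$, each path is a sum of countably many sinusoids. Their frequencies are i.i.d. with the normalized spectral density, and the $k$-th largest amplitude is of order $k^{-1/\alpha}$. Thus a single path contains an infinite i.i.d. sample, although the process is not ergodic.

Hoang and Spodarev turned this fact into a statistical method. In [8] they estimate the $N$ leading frequencies from the periodogram. In [9] they mollify a stationary-increment harmonizable process to make it stationary, and estimate its parameters from the leading frequencies of the result. This covers the index of stability and the Hurst parameter of a real harmonizable fractional stable motion. The consistency results of [9] hold in the iterated limit $\lim_{N\to\infty}\lim_{n\to\infty}$. Its simulations choose $N$ by requiring essentially that $N^{2/5}/n$ be small. The authors identify frequency estimation as the step which limits their accuracy, especially for small $\alpha$.

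Frequency estimation for finitely many sinusoids in noise is classical, see [5], and [10] for heavy-tailed noise. Frequencies closer than the Rayleigh length $1/n$ are the subject of super-resolution. Worst-case bounds for such clusters are given in [1, 4, 12]. The role of the phases is studied in [6] for two sources and in [15] under a prior. These works prescribe the number of sources, or their local density, and the level of the noise.

None of them determines how many terms of a stable series are accessible. Here there is no external noise. The leading sinusoids are obscured only by the remaining ones, whose frequencies form clusters of every size and whose amplitudes are heavy tailed. To our knowledge, neither a recovery guarantee with growing $N$ nor a lower bound has been given for this problem.

Let $\alpha\in(0,2)$ and $\beta=\min\{1,\alpha+\frac12\}$, and put
$$
\gamma_{\rm set}=\frac{\beta}{\alpha+\beta},\qquad \gamma_{\rm ord}=\frac{\beta}{\alpha+\beta+\alpha\beta}. \tag{1}
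$$
Explicitly, the exponents are as follows.

| | $0<\alpha\le 1/2$ | $1/2\le\alpha<2$ |
|---|---|---|
| $\gamma_{\rm set}$ | $(2\alpha+1)/(4\alpha+1)$ | $1/(1+\alpha)$ |
| $\gamma_{\rm ord}$ | $(2\alpha+1)/(2\alpha^2+5\alpha+1)$ | $1/(1+2\alpha)$ |

We prove that these are the critical exponents for recovering the $N$ leading frequencies as a set and as an ordered list. The aliased frequency density is assumed to be bounded, and bounded away from zero on some interval. The lower bounds apply to all estimators. They are matched up to constant factors for $\alpha>1/2$, and up to an arbitrarily small power of $n$ for $\alpha\le1/2$.

Both exponents increase to one as $\alpha$ decreases to zero. In this sense a small index of stability makes the problem easier, in contrast to the behavior of the periodogram observed in [9]. Moreover, $\gamma_{\rm set}>1/2$ for $\alpha<1$. In that range the recoverable set contains frequencies much closer to each other than $1/n$.

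Section 2 introduces the model and the problem. Section 3 states the lower bound. In Section 4 we construct the matching estimator and apply the results to mollified fractional stable motions. Section 5 concludes. The two theorems are proved in Appendices A and B.

## 2. Preliminaries

The letter $C$ denotes positive constants which may change from line to line. They may depend on the model and on fixed tuning parameters, but not on $n$ or $N$. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

We use the Mecke formula [11, Chapter 4]. For a Poisson process $\eta$ with intensity $\nu$ and a measurable function $h\ge0$, it states that
$$
\mathbb E\sum_{\substack{v_1,\dots,v_\ell\in\eta\\ \text{distinct}}}h(v_1,\dots,v_\ell,\eta)=\int \mathbb E\,h\big(v_1,\dots,v_\ell,\eta\cup\{v_1,\dots,v_\ell\}\big)\,d\nu^{\otimes\ell}.
$$
We also use two classical inequalities for a trigonometric polynomial $P$ of degree at most $n$ [3, Chapter 5]. Bernstein's inequality is $\|P'\|_\infty\le n\|P\|_\infty$. The Remez inequality gives $\|P\|_\infty\le C_l^{\,n}\max_J|P|$ for every arc $J$ of length $l>0$.

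### 2.1. Sampled harmonizable $S\alpha S$ processes

Sample a stationary real harmonizable $S\alpha S$ process with absolutely continuous control measure at a fixed mesh size $\delta$. Sorting its LePage series [9, Section 4.1] by amplitude gives the representation
$$
X(j)=2\sigma\sum_{k=1}^\infty\Gamma_k^{-1/\alpha}\cos(jZ_k+\Theta_k),\qquad j\in\mathbb Z. \tag{2}
$$
Here $\sigma>0$, the $\Gamma_k$ are the points of a standard Poisson process on $(0,\infty)$, the phases $\Theta_k$ are i.i.d. uniform, and the $Z_k$ are i.i.d. with a density $\rho$ on $[0,\pi]$. The three sequences are independent. In the notation of [9], $Z_k$ is the distance from $\delta Z_{[k]}$ to $2\pi\mathbb Z$. Only this aliased value enters the samples.

We observe $X(j)$ for $|j|\le n$. It is convenient to normalize by
$$
r_k=(n/\Gamma_k)^{1/\alpha},\qquad a_k=r_ke^{i\Theta_k},\qquad Y(j)=\frac{n^{1/\alpha}}{\sigma}X(j)=2\,\mathrm{Re}\sum_k a_ke^{ijZ_k}.
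$$
Then $\eta=\{(Z_k,a_k)\}$ is a Poisson process on $[0,\pi]\times\mathbb C$ with intensity
$$
\nu(dz,da)=n\rho(z)\,dz\ \frac{\alpha}{2\pi}|a|^{-\alpha-2}\,da. \tag{3}
$$
For $N=N(n)$ put $A=(n/N)^{1/\alpha}$. If $N\to\infty$, then $r_N/A\to1$ in probability.

### 2.2. Problem setting

For an estimator $(\hat Z_1,\dots,\hat Z_N)$ consider the errors
$$
D_{\rm ord}=\max_{k\le N}|\hat Z_k-Z_k|,\qquad D_{\rm set}=\min_{\varpi}\max_{k\le N}|\hat Z_{\varpi(k)}-Z_k|,
$$
where $\varpi$ runs through the permutations of $\{1,\dots,N\}$. The proofs in [9] use the convergence $D_{\rm ord}\to0$ for fixed $N$. The estimators there are symmetric functions of the frequencies, which makes $D_{\rm set}$ relevant as well. The latter has to be measured against $1/N$, the typical spacing of $N$ frequencies.

**Assumptions.**

- **(A)** The density $\rho$ is bounded.
- **(B)** The density $\rho$ is bounded away from zero on some interval.

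## 3. Lower bound

Estimators in this section may be randomized and may depend on $\alpha$, $\sigma$ and $\rho$. The following result is proved in Appendix A.

**Theorem 1.** *Let $\alpha\in(0,2)$, assume (A) and (B), and let $h_n\to0$. Every sequence of estimators has the following properties.*

1. *If $N/n^{\gamma_{\rm ord}}\to\infty$, then $\mathbb P(D_{\rm ord}\le h_n)\to0$.*
2. *If $N/n^{\gamma_{\rm set}}\to\infty$, then $\mathbb P(D_{\rm set}\le h_n/N)\to0$.*

**Remark 1.** The exponents have the following informal explanation. To find the set, one has to know the leading moduli $r_k$ up to errors of order
$$
t_{\rm set}=A,\qquad\text{while the order requires}\qquad t_{\rm ord}=A/N.
$$
Two effects spoil a decision at such a scale $t$.

First, the small terms of the series hide changes of $r_k$ of size $o(1)$. This matters for a proportion $1/t$ of the leading terms.

Second, a leading term may have a neighbor of modulus $t$ within distance $t^{-1/2}/n$. This has probability of order $t^{-\alpha-1/2}$. The data then reveal essentially only the total mass and the first moment of the pair, and an amount of order $t$ can be moved between its members.

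The expected number of errors is therefore of order $Nt^{-\beta}$. A direct computation shows that, for $*\in\{{\rm set},{\rm ord}\}$,
$$
Nt_*^{-\beta}=\big(N/n^{\gamma_*}\big)^{\beta/(\alpha\gamma_*)}. \tag{4}
$$

## 4. Statistical inference

### 4.1. Local frequency estimation

The estimator splits the problem into $O(n)$ problems of fixed dimension. Fix a small $\varepsilon>0$ and an integer $m\ge10/(\alpha\varepsilon)$. For large $n$ put $n_0=\lfloor n/(4m)\rfloor$ and
$$
q(x)=\cos^2\frac x2+n^2\sin^2\frac x2,\qquad e^{i\vartheta(x)}=\frac{(\cos\frac x2+in\sin\frac x2)^2}{q(x)},\qquad K(x)=q(x)^m\left(\frac{\sin(n_0x/2)}{n_0\sin(x/2)}\right)^{4m}.
$$
Tapering in the spectral analysis of stable processes goes back to [13]. The map $\vartheta$ is a bijection of the circle $\mathbb R/2\pi\mathbb Z$ with $\vartheta'=n/q$, so it magnifies a neighborhood of the origin. The square of the last fraction in $K$ is at most $C/q$, whence $0\le K\le Cq^{-m}$. Elementary estimates and Bernstein's inequality give
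$$
\tfrac12\le K(x)\le C,\qquad |K'(x)|\le Cn,\qquad n/5\le\vartheta'(x)\le n\qquad\text{for }|x|\le4/n. \tag{5}
$$

The *grid* is the set $n^{-1}\mathbb Z\cap[n^{\varepsilon-1},\pi-n^{\varepsilon-1}]$. For $|l|\le m$, the function $Ke^{il\vartheta}$ is a trigonometric polynomial of degree at most $n$. Hence, for each grid point $c$, the numbers
$$
y_l^c=\sum_k a_k(Ke^{il\vartheta})(Z_k-c)+\sum_k\bar a_k(Ke^{il\vartheta})(-Z_k-c),\qquad |l|\le m, \tag{6}
$$
are known linear combinations of the observations.

The *image* at $c$ of a point $(z,a)$ is the atom $b\delta_x$ with $x=\vartheta(z-c)$ and $b=aK(z-c)$. Thus the first sum in (6) is the $l$-th Fourier coefficient of the sum of all images.

Let $\mathcal M$ be the set of measures $\mu=\sum_{j=1}^\ell b_j\delta_{x_j}$ on the circle with $0\le\ell\le m$, distinct nodes $x_j$ and nonzero complex weights $b_j$. We identify $\mu$ with the vector $(\int e^{ilx}d\mu)_{|l|\le m}$ and write $\|\cdot\|$ for the maximum norm. Using the metric $d(x,x')=|\sin\frac{x-x'}2|$, define
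$$
W(\mu)=\max_j\prod_{i\ne j}\frac1{d(x_i,x_j)},\qquad g(\mu)=\max_{i\ne j}\frac1{\max\{d(x_i,x_j),\,|\sin(\arg b_i-\arg b_j)|\}},
$$
with $W=g=1$ if $\ell\le1$. The *cost* of $\mu$ at $c$ is
$$
\kappa_c(\mu)=W(\mu)\,g(\mu)\,\big(1+\|y^c-\mu\|\big).
$$

The estimator is computed in three steps.

1. For each grid point $c$, choose $\hat\mu^c\in\mathcal M$ with $\hat\kappa_c:=\kappa_c(\hat\mu^c)\le2\inf_{\mathcal M}\kappa_c$. Taking the first such measure in a countable dense family makes the choice measurable. An atom of $\hat\mu^c$ is *accepted* if its modulus is at least $\hat\kappa_c^2$.
2. Choose a cut point $u_c\in[c,c+1/n]$ at distance at least $1/(2(m+1)n)$ from $c+\vartheta^{-1}(x)$ for all nodes $x$ of $\hat\mu^c$. Output every point $(\hat z,\hat a)$ with $\hat z\in(u_{c-1/n},u_c]$ whose image at $c$ is an accepted atom. At the first grid point, set $u_{c-1/n}=c$.
3. Sort all outputs by decreasing $|\hat a|$ and call their frequencies $\hat Z_1,\hat Z_2,\dots$. Missing entries are set to zero.

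The procedure uses neither $N$ nor $\rho$.

### 4.2. Optimality

The next theorem, proved in Appendix B, shows that the exponents in Theorem 1 cannot be lowered.

**Theorem 2.** *Assume (A) and let $*\in\{{\rm set},{\rm ord}\}$. Suppose that either*

- *$\alpha\in(1/2,2)$ and $N=o(n^{\gamma_*})$, or*
- *$\alpha\in(0,1/2]$ and $N\le n^{\gamma}$ for some $\gamma<\gamma_*$.*

*If $\varepsilon$ is small enough, depending only on $\alpha$ and $\gamma$, then the estimator of Section 4.1 satisfies $nD_*\to0$ in probability.*

**Corollary 1.** *Let $\alpha\in(0,2)$, assume (A) and (B), and fix $k$. For small $\varepsilon$, the estimator of Section 4.1 satisfies $\hat Z_k-Z_k=O_P(n^{-1-1/\alpha})$. No estimator satisfies $\hat Z_k-Z_k=o_P(n^{-1-1/\alpha})$.*

The proof reuses both appendices and is given at the end of Appendix B.

**Remark 2.** The normalizing factor $n^{1/\alpha}/\sigma$ need not be known. Suppose it is wrong by a data-dependent factor $\lambda$ with $\lambda+1/\lambda=O_P(1)$. Then all costs and acceptance thresholds change by factors bounded in probability, which affects only the constants in Lemma 7 below.

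If $\rho>0$ almost everywhere, one can scale the data so that the median of $|y_0^c|$ over the grid equals one. Indeed, the real and imaginary parts of $y_0^c$ are $S\alpha S$ with bounded scale. The scale of the real part is at least $C^{-1}(n\int_{|z-c|\le1/n}\rho)^{1/\alpha}$, which is bounded below outside an arbitrarily small fraction of the grid. Markov's inequality, applied to the fractions of very large and very small values, shows that the median and its reciprocal are $O_P(1)$.

### 4.3. Real harmonizable fractional stable motions

Consider a real harmonizable fractional stable motion with Hurst parameter $H$. Mollify it with the kernel whose Fourier transform is $w(x)=x^pe^{-x^2}$, where $p\ge2$ is even. The simulations in [9] use $p=2$ and $p=4$.

**Corollary 2.** *If $\alpha(p-H)\ge1$, then the equidistant samples of the mollified process satisfy (A) and (B), for every fixed mesh size and every fixed scaling $\theta$ of the kernel. Hence Theorems 1 and 2 and Corollary 1 apply.*

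*Proof.* By [9, Corollary 2], the mollified process is stationary harmonizable, with spectral density proportional to $|x|^{\alpha(p-H)-1}e^{-\alpha x^2/\theta^2}$. This function is continuous, positive off the origin and rapidly decreasing. Its aliased version is therefore continuous and positive on $[0,\pi]$. ∎

## 5. Conclusion

Under (A) and (B), the iterated limit in the frequency estimation step of [8, 9] can be replaced by a joint limit, using the estimator of Section 4.1, when $N$ grows at a power below the relevant exponent in (1). Above it, no method recovers the leading frequencies. In particular, $N^{2/5}/n\to0$ is far from sufficient for their recovery.

The lower bounds concern the list of frequencies. They do not prevent estimators of $\rho$, $\alpha$ or $H$ from being consistent when some entries of the list are wrong. For $\alpha\le1/2$, a factor $n^{o(1)}$ separates our two bounds. Finally, the local minimization problems are not convex and $m$ is large, so we make no claim about numerical performance.

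## Appendix A. Proof of Theorem 1

Fix a closed interval $I\subset(0,\pi)$ of length $3l$ on which $\rho\ge\rho_0>0$, and let $I_0$ be its middle third. We identify a configuration of points $(z,a)$ with $\sum a\delta_z$. For a configuration or complex measure $\Lambda$, write $Y_\Lambda=(2\,\mathrm{Re}\int e^{ijx}\Lambda(dx))_{|j|\le n}$. For a measure $\Lambda$ on $I_0$ and $z\in I_0$, put
$$
[\Lambda]_z=\Big|\int d\Lambda\Big|+n\Big|\int(x-z)\,d\Lambda\Big|+n^2\int(x-z)^2\,d|\Lambda|.
$$

The first lemma is a local form of Beurling's balayage [2].

**Lemma 1.** *There is an integer $M_1$ with the following property. Divide $I$ into $M_1n$ equal cells and choose a point $x_i$ in each. For every $\Lambda$ on $I_0$ and $z\in I_0$, there are $\lambda_i\in\mathbb C$ with $\sum|\lambda_i|\le C[\Lambda]_z$ and $Y_\Lambda=Y_{\sum\lambda_i\delta_{x_i}}$.*

*Proof.* Let $P\neq0$ have degree at most $n$, let $x\in I_0$, and put $F(y)=P(y)\cos^{2Mn}\frac{y-x}2$. Outside $I$ we have $|F|\le\|P\|_\infty\cos^{2Mn}(l/2)$. By the Remez inequality,
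$$
\max_{|y-x|\le l/2}|F(y)|\ge C_l^{-n}\|P\|_\infty\cos^{2Mn}(l/4).
$$
For a large fixed integer $M$, the maximum of $|F|$ is therefore attained in $I$. Since $F$ has degree at most $(M+1)n$, Bernstein's inequality gives $\|F\|_\infty\le2\max_i|F(x_i)|\le2\max_i|P(x_i)|$ once $M_1$ is large.

At the point $x$ we have $P=F$, $P'=F'$ and $P''=F''+\frac{Mn}2F$. Hence $n^{-j}|P^{(j)}|\le C\max_i|P(x_i)|$ on $I_0$ for $j=0,1,2$. Taylor's formula at $z$ yields
$$
\Big|\int P\,d\Lambda\Big|\le C[\Lambda]_z\max_i|P(x_i)|.
$$
By the Hahn–Banach theorem, $\int P\,d\Lambda=\sum\lambda_iP(x_i)$ for all such $P$, with $\sum|\lambda_i|\le C[\Lambda]_z$. ∎

For $\omega\in(0,1]$, let $\eta^+$ and $\eta^-$ consist of the points of $\eta$ with $|a|>\omega$ and $|a|\le\omega$, respectively. These processes are independent.

**Lemma 2.** *For $\Lambda$ on $I_0$ and $z\in I_0$, the laws of $Y_{\eta^-}$ and $Y_{\eta^-}+Y_\Lambda$ have total variation distance at most $C[\Lambda]_z/\omega$.*

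*Proof.* Take a Poisson process of points $(x,w)\in I\times(0,\omega]$ with intensity $n\rho_0\,dx\,\alpha w^{-\alpha-1}dw$. Attach i.i.d. marks $\xi$ with a smooth radial density supported in the unit disc.

If $w$ ranged over $(0,\infty)$, the image of $\alpha w^{-\alpha-1}dw$ under $w\mapsto w\xi$ would be $\mathbb E|\xi|^\alpha\le1$ times the amplitude measure in (3). So the intensity of the points $(x,w\xi)$ is dominated by that of $\eta^-$. We may therefore realize $\eta^-$ as the union of these points and an independent Poisson process.

In the $i$-th cell of Lemma 1, select the point $(x_i,w_i)$ with the largest $w$. The $w_i$ are independent of the $x_i$, and $w_i^{-\alpha}-\omega^{-\alpha}$ is exponential with a mean not depending on $n$ or $\omega$. Thus $\mathbb E\,w_i^{-1}\le C/\omega$.

Condition on everything except the marks $\xi_i$ of the selected points. Adding $Y_\Lambda$ amounts to shifting each $\xi_i$ by $\lambda_i/w_i$. This costs at most $C\sum|\lambda_i|/w_i$ in total variation. The $\lambda_i$ depend only on the positions, so taking expectations proves the claim. ∎

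For a finite configuration $\zeta$, let $Z(\zeta)$ be the list of its $N$ leading frequencies, padded with zeros if necessary.

**Lemma 3.** *Let $D$ be a pseudometric on lists, and suppose that $\eta^+$ has at least $N$ points w.h.p. Let $\zeta,\zeta'$ be finite configurations which are conditionally i.i.d. given a $\sigma$-algebra $\mathcal G$, with $(\mathcal G,\zeta,\zeta')$ independent of $\eta^-$. Assume that*

- *the laws of $\zeta$ and $\eta^+$ have total variation distance $o(1)$;*
- *$\zeta-\zeta'=\sum_i\Lambda_i$ for measures $\Lambda_i$ on $I_0$ and points $z_i\in I_0$ with $\sum_i[\Lambda_i]_{z_i}=o_P(\omega)$.*

*Then every estimator satisfies, uniformly in $h>0$,*
$$
\mathbb P\big(D(\hat Z,Z)\le h\big)^2\le\mathbb P\big(D(Z(\zeta),Z(\zeta'))\le2h\big)+o(1).
$$

*Proof.* Let $\zeta''$ be a third conditionally independent copy. Replacing $\eta^+$ by $\zeta$ changes the probability of success by $o(1)$. By Lemma 2, it changes by another $o(1)$ if the estimator receives $Y_{\zeta''}+Y_{\eta^-}$ while the target remains $Z(\zeta)$.

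Given $\mathcal G$ and the resulting estimate, $\zeta$ and $\zeta'$ are i.i.d. By Jensen's inequality, the squared probability of success is at most the probability that the estimate is within $h$ of both $Z(\zeta)$ and $Z(\zeta')$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 1.* We have $N\to\infty$ and, by (4), $Nt_*^{-\beta}\to\infty$. Put $\omega=\min\{1,A/4\}$ and $p_0=\int_{I_0}\rho$. Passing to subsequences, we may assume that either $t_*/N\to0$ or $t_*\ge N/C$. Fix an integer $J\geq1$.

**Case 1: $t_*/N\to0$.** We choose $J$ disjoint pairs of ranks $(k_i,k_i')$.

- For $*={\rm set}$, take $(N+1-i,N+i)$, $i=1,\dots,J$.
- For $*={\rm ord}$, take the $J$ pairs $(2k-1,2k)$ with $N/4\le k\le N/2$ for which $\Gamma_{2k}-\Gamma_{2k-1}$ is smallest. These spacings are $O_P(1/N)$.

In both cases $r_{k_i}-r_{k_i'}=O_P(t_*/N)=o_P(\omega)$.

Call a pair *active* if both its frequencies lie in $I_0$ and $r_{N+J}>\omega$. The latter holds w.h.p. Let $\zeta=\eta^+$. Let $\mathcal G$ reveal $\zeta$, except for the assignment of the two marks $(Z,\Theta)$ of each active pair to its two moduli. The marks are i.i.d. and independent of the moduli, so these assignments are independent fair coin tosses.

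Exchanging an assignment changes two weights by $r_{k_i}-r_{k_i'}$ in modulus, so Lemma 3 applies. With probability $1-(1-p_0^2/2)^J-o(1)$, the copies $\zeta$ and $\zeta'$ differ on some pair $i$.

For $*={\rm ord}$, the two lists then have distance at least $|Z_{k_i}-Z_{k_i'}|$. For $*={\rm set}$, they have distance at least $\min\{|Z_k-Z_{k_i}|:k\le N+J,\ k\ne k_i\}$. By (A), these quantities exceed $2h_n$ and $2h_n/N$, respectively, for all $i\le J$ w.h.p. Letting $J\to\infty$ settles Case 1.

**Case 2: $t_*\ge N/C$.** Now necessarily $\beta=\alpha+\frac12<1$. Moreover $t_*\to\infty$, $A\to\infty$ and $\omega=1$. Let $L\to\infty$, and put
$$
t=2A/3\quad\text{for }*={\rm set},\qquad t=LA/N\quad\text{for }*={\rm ord}.
$$
We let $L$ grow so slowly that $L\le N$, $Lh_n\to0$ and $Nt^{-\beta}/L\to\infty$. Then $1<t\le A$ for large $n$.

Describe an ordered pair of points $(z,a),(z',a')$ by the coordinates
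$$
z,\qquad S=a+a',\qquad\phi=\arg a',\qquad r=|a'|,\qquad p=n(z'-z)r.
$$
Call the pair a *doublet* if $z$ lies in the left half of $I_0$ and
$$
8A\le|S|\le9A,\qquad\cos(\phi-\arg S)\ge\tfrac12,\qquad0<p\le\sqrt t/L,\qquad t\le r\le2t.
$$
In particular $0<z'-z\le1/n$. In these coordinates, $\nu\otimes\nu$ has density
$$
(\alpha/2\pi)^2\,n\,\rho(z)\rho(z')\,|S-re^{i\phi}|^{-\alpha-2}r^{-\alpha-2}. \tag{7}
$$
On the set of doublets, this is comparable to $nA^{-\alpha-2}t^{-\alpha-2}$. Hence the number $Q$ of doublets in $\eta^+$ satisfies
$$
\mathbb EQ\ge C^{-1}Nt^{-\alpha-1/2}/L\to\infty.
$$

The points which form a doublet with a given point lie within $1/n$ of it and have modulus greater than one. So they have $\nu$-measure at most $C$, and the Mecke formula gives $\operatorname{Var}Q\le C\,\mathbb EQ$.

Add to $\eta^+$ an independent doublet drawn from the normalized density (7). By the Mecke formula, the resulting law has density $Q/\mathbb EQ$ with respect to the law of $\eta^+$. This density tends to one in $L^1$. Repeating the argument shows that the union $\zeta$ of $\eta^+$ and $J$ independent doublets is within $o(1)$ of $\eta^+$ in total variation.

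Let $\mathcal G$ reveal $\eta^+$ and the coordinates $(z,S,\phi,p)$ of the added doublets. Given $\mathcal G$, their coordinates $r$ are independent, with densities between $1/(Ct)$ and $C/t$ on $[t,2t]$.

Resampling $r$ preserves the total mass $S$ of a doublet and its first moment $pe^{i\phi}/n$ about $z$. The change $\Lambda$ therefore satisfies $[\Lambda]_z\le2p^2/t\le2/L^2$, and Lemma 3 applies. It remains to compare the lists.

*The set.* W.h.p., the $N$-th largest modulus lies in $(0.9A,1.1A)$ in both $\zeta$ and $\zeta'$. With probability at least $1-(1-1/C)^J$, some added doublet has $r>1.1A$ in $\zeta$ and $r<0.9A$ in $\zeta'$. Then $Z(\zeta)$ has two entries in $[z,z+1/n]$.

The position $z$ is independent of $\eta^+$ and of the other doublets, and $N/n\to0$. So w.h.p. only one entry of $Z(\zeta')$ lies within $2h_n/N$ of that interval. The lists then have distance greater than $2h_n/N$, and we let $J\to\infty$.

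*The order.* Take $J=1$. The modulus $|a|=|S-re^{i\phi}|$ lies in $[6A,11A]$, and its derivative in $r$ lies in $[-1,-2/11]$. W.h.p., its values in $\zeta$ and $\zeta'$ thus differ by an amount between $t/\sqrt L$ and $t$.

The number of points of $\eta^+$ with modulus between these two values is then Poisson, with mean between $\sqrt L/C$ and $CL$. W.h.p. there is such a point, and, since $Lh_n\to0$, none of them has its frequency within $2h_n$ of $z$.

Consider the rank of $(z,a)$ in the copy where $|a|$ is larger. It is at most $N$ w.h.p. In the other copy, this rank is held by one of the intermediate points. So the lists have distance greater than $2h_n$ w.h.p. ∎

## Appendix B. Proof of Theorem 2

We begin with two deterministic lemmas, whose constants depend only on $m$. The first tests against polynomials vanishing at the nodes, as in Prony's method and in [12, 16]. Since these polynomials are real, differing phases improve the bound. A related gain from the phases appears in [6, 15].

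**Lemma 4.** *There is $C_0$ with the following property. Let $\mu,\mu'\in\mathcal M$, put $E=\|\mu-\mu'\|W(\mu)W(\mu')$, and let $b\delta_x$ be an atom of $\mu$.*

1. *If $|b|\ge C_0Eg(\mu)$, then $\mu'$ has an atom of modulus at least $|b|/C$.*
2. *If $|b|\ge C_0Eg(\mu)g(\mu')$, then $\mu'$ has an atom $b'\delta_{x'}$ with*
$$|b-b'|+|b|\,d(x,x')\le CEg(\mu)g(\mu').$$
*Moreover, $x'$ is the unique node of $\mu'$ nearest to $x$, and $x$ is the unique node of $\mu$ nearest to $x'$.*

*Proof.* For a list $F$ of at most $2m-1$ points, let $P_F(y)=\prod_{v\in F}\sin\frac{y-v}2$, multiplied by $\cos\frac{y-x}2$ if the length of $F$ is odd. This is a real trigonometric polynomial of degree at most $m$, and the absolute values of its coefficients sum to at most one. Therefore
$$
\Big|\int P_F\,d(\mu-\mu')\Big|\le\|\mu-\mu'\|. \tag{8}
$$
If $\mu'=0$, then (8) for the other nodes of $\mu$ gives $|b|\le E$, which is impossible. So let $b'\delta_{x'}$ be an atom of $\mu'$ nearest to $x$, and put $e=d(x,x')$.

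Let $F$ list the nodes of $\mu$ other than $x$ and the nodes of $\mu'$ other than $x'$. The latter satisfy $d(v,x')\le2d(v,x)$. Hence $|P_F(x)|\ge2^{-m}/(W(\mu)W(\mu'))$. Applying (8) to $F\cup\{x'\}$ gives
$$
|b|e\le2^mE. \tag{9}
$$

Let $b_v\delta_v$ be another atom of $\mu$, and let $P$ belong to the list $F\cup\{x'\}$ with this entry $v$ removed. Then $|bP(x)+b_vP(v)|\le\|\mu-\mu'\|$ and $|P(x)|=|P_F(x)|e/d(x,v)$. As $P$ is real, taking the component orthogonal to $b_v$ yields
$$
|b|\,\frac e{d(x,v)}\,|\sin(\arg b-\arg b_v)|\le2^mE.
$$
Together with (9), this gives
$$
\frac e{d(x,v)}\le\frac{2^mEg(\mu)}{|b|}\qquad\text{for all nodes }v\ne x\text{ of }\mu. \tag{10}
$$
The derivation of (9) and (10) used only that $x'$ is a nearest node, and not the size of $b$. If $C_0\ge2^{m+2}$, the right side of (10) is at most $1/4$. So $x$ is the unique node of $\mu$ nearest to $x'$.

Put $\theta=\max\{e,\max_{v\in F}e/d(x,v)\}\le1$ and $R=P_F(x')/P_F(x)$. Write $x'=x+2u$ with $|u|\le\pi/2$. Each factor of $R$ equals $\cos u+\sin u\cot\frac{x-v}2$ or $\cos u$, and so differs from one by at most $2\theta$. With (8) we obtain
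$$
|R-1|\le C\theta,\qquad|b-Rb'|\le2^mE. \tag{11}
$$
This implies $|b'|\ge|b|/C$, which proves part 1.

For part 2, apply (10) also with the two measures exchanged. Using $|b'|\ge|b|/C$ and $d(v,x')\le2d(v,x)$, we find $\theta\le CEg(\mu)g(\mu')/|b|$. For large $C_0$, it follows that $\theta\le1/4$ and $|R-1|\le1/2$. Thus $x'$ is the unique nearest node and $|b'|\le4|b|$. Finally, (11) gives $|b-b'|\le2^mE+C|b|\theta$, and (9) completes the proof. ∎

The second lemma merges badly separated atoms. Coarse-graining along a tree was used for finite mixtures in [7].

**Lemma 5.** *Let $T\ge1$, and let $\mu=\sum_{j\le\ell}b_j\delta_{x_j}\in\mathcal M$ have moduli $s_1\ge\dots\ge s_\ell\ge1$.*

1. *If $s_1\ge4T^2$ and $s_2\cdots s_\ell\le T^2$, there is $\mu^*\in\mathcal M$ with $W(\mu^*)g(\mu^*)(1+\|\mu-\mu^*\|)\le CT$. It consists of an atom $b^*\delta_{x^*}$ with $|b^*-b_1|\le T^2$ and $s_1d(x^*,x_1)\le CT^2$, and at most one further atom, of modulus at most $T^2$.*
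2. *If $s_1\cdots s_\ell\le T^4$, there is $\mu^*\in\mathcal M$ with $W(\mu^*)(1+\|\mu-\mu^*\|)\le CT$ whose total variation is at most that of $\mu$.*

*Proof.* Both parts are trivial for $\ell\le1$, so let $\ell\ge2$.

(1) Set $s_3=1$ if $\ell=2$, and note that $s_3\le T$. Put $d_0=d(x_1,x_2)$, $\varphi=|\sin(\arg b_1-\arg b_2)|$ and $\chi=d_0\max\{d_0,\varphi\}$. If $s_3/\chi\le T$, take the first two atoms, for which $Wg=1/\chi$.

Otherwise $s_2\chi\le s_2s_3/T\le T$. Write $x_2=x_1+u$ with $|u|\le\pi d_0$, and put
$$
b^*=b_1+b_2,\qquad v=u\,\mathrm{Re}(b_2/b^*),\qquad\mu^*=b^*\delta_{x_1+v}.
$$
Since $|b^*|\ge\frac34s_1\ge s_2$, we have
$$
|b_2u-b^*v|=\frac{|u|s_1s_2\varphi}{|b^*|}\le Cs_2\chi,\qquad s_2u^2+|b^*|v^2\le Cs_2\chi.
$$
Taylor's formula gives $\|\mu-\mu^*\|\le Cs_2\chi+ms_3\le CT$. Also $s_1|v|\le Cs_2\le CT^2$.

(2) For $j\ge2$, let the *parent* of $j$ be an index $i<j$ minimizing $d(x_i,x_j)$. Denote this distance by $1/u_j$, and put $e_j=s_j/u_j$.

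Given $\mathcal S\subset\{2,\dots,\ell\}$, move each weight from parent to parent until it reaches $\mathcal S\cup\{1\}$. Call the result $\mu_{\mathcal S}$. A weight leaving $i\notin\mathcal S$ has modulus at most $s_i$, so this step changes the measure by at most $Ce_i$ in norm. This proves the first of the bounds
$$
\|\mu-\mu_{\mathcal S}\|\le C\max_{i\notin\mathcal S\cup\{1\}}e_i,\qquad W(\mu_{\mathcal S})\le C\prod_{j\in\mathcal S}u_j.
$$
For the second, insert the nodes in increasing order of their indices. Inserting $x_j$ multiplies the product belonging to an old node by at most $u_j$. If $x_i$ is the old node nearest to $x_j$, then $d(x_i,v)\le2d(x_j,v)$ for all old nodes $v$. So the product belonging to $x_j$ is at most $2^mu_j$ times the old product belonging to $x_i$. Deleting nodes whose weights cancel does not increase $W$.

Order the indices $2,\dots,\ell$ as $j_1,\dots,j_{\ell-1}$ by decreasing $e_j$. Put $e_{j_\ell}=0$, $U_0=1$ and $U_k=u_{j_1}\cdots u_{j_k}$. It suffices to find $k\in\{0,\dots,\ell-1\}$ with $U_k\max\{1,e_{j_{k+1}}\}\le T$, since we can then take $\mathcal S=\{j_1,\dots,j_k\}$.

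Suppose there is none. Then $U_{\ell-1}>T$, so there is a smallest $k\ge1$ with $U_k>T$. For $i\le k$ we have $e_{j_i}>T/U_{i-1}\ge1$. If $k=1$, then $s_1s_{j_1}\ge(e_{j_1}u_{j_1})^2>T^4$. If $k\ge2$, then $s_1\ge e_{j_1}u_{j_1}$ gives
$$
s_1s_{j_1}\cdots s_{j_k}\ge e_{j_1}^2\,(u_{j_1}e_{j_2})\,U_k>T^4.
$$
Both conclusions contradict the hypothesis. ∎

Fix a grid point $c$ and $T\ge1$. Let $\mu_T$ be the sum of the images at $c$ of modulus greater than $T^\varepsilon$, and let $s_1\ge\dots\ge s_\ell$ be their moduli. Let $V_T$ be the contribution of all other images to the first sum in (6). We call $c$

- *$T$-regular* if $\ell\le m$ and $\|V_T\|\le2mT^\varepsilon$;
- *$T$-fair* if it is $T$-regular, and either $W(\mu_T)g(\mu_T)\le T$ or $s_1\cdots s_\ell\le T^4$;
- *$T$-good* if it is $T$-regular, and either $W(\mu_T)g(\mu_T)\le T$ or $s_2\cdots s_\ell\le T^2$.

**Lemma 6.** *Assume (A). The following hold, with constants independent of $c$ and $T$.*

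1. *The probability that $c$ is not $T$-fair is at most $CT^{-(1-\varepsilon)(1+4\alpha)}$.*
2. *Let $z$ be uniform on $[c-1/n,c+1/n]$ and let $\phi$ be a uniform phase, with $z,\phi,\eta$ independent. There is an event $B_T$, determined by $(\eta,z,\phi)$, with $\mathbb P(B_T)\le CT^{-(1-\varepsilon)(1+2\alpha)}$. Outside $B_T$, the point $c$ is $T$-good for $\eta\cup\{(z,re^{i\phi})\}$ for every $r>2T^\varepsilon$.*
3. *W.h.p., the second sum in (6) has modulus at most one for all $c$ and $l$.*

*Proof.* The images $se^{i\phi}\delta_x$ form a Poisson process with uniform phases. Since $n\rho K^\alpha dz=\rho K^\alpha q\,dx$ and $K^\alpha q\le C$, its intensity is at most $C\,dx\,s^{-\alpha-1}ds\,d\phi$.

Put $\tau=T^\varepsilon$. The probability of $m$ or more images above $\tau$ is at most $C\tau^{-\alpha m}\le CT^{-10}$. Let $\xi$ be the real or imaginary part of a coordinate of $V_T$. For $\lambda\ge0$,
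$$
\mathbb Ee^{\lambda\xi/\tau}\le\exp\Big(C\int_0^\tau\big(\cosh(\lambda s/\tau)-1\big)s^{-\alpha-1}ds\Big)\le\exp(Ce^\lambda\tau^{-\alpha}).
$$
Taking $e^\lambda=\tau^\alpha$ gives $\mathbb P(|\xi|>m\tau)\le CT^{-10}$. So regularity fails with probability at most $CT^{-10}$.

(1) The product $Wg$ depends only on the nodes and phases. Its power $(Wg)^{1-\varepsilon}$ is integrable in these variables, because $|\sin|^{-(1-\varepsilon)}$ is integrable. Also $\int_1^\infty s^{(1-\varepsilon)\alpha}s^{-\alpha-1}ds<\infty$. Summing over all tuples of at most $m$ images of modulus greater than one, the Mecke formula gives
$$
\mathbb E\Big[\mathbf 1_{\{\ell\le m\}}\big(W(\mu_T)g(\mu_T)(s_1\cdots s_\ell)^\alpha\big)^{1-\varepsilon}\Big]\le C. \tag{12}
$$
Markov's inequality proves part 1.

(2) Let $\ell$ and $s_j$ refer to $\eta$ alone, and let $W$ and $g$ refer to the measure including the added image. Define $B_T$ as the event that $\ell\ge m$, or $\|V_T\|>2mT^\varepsilon$, or both $Wg>T$ and $s_1\cdots s_\ell>T^2$. This event does not involve $r$.

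By (5), the added node has a bounded density. So (12) remains valid and bounds $\mathbb P(B_T)$. Omitting the largest modulus from the enlarged measure leaves a product no greater than omitting the added one. Hence $c$ is $T$-good outside $B_T$.

(3) For $z\in[0,\pi]$ we have $q(-z-c)\ge n^{2\varepsilon}/C$. The real and imaginary parts of the second sum are $S\alpha S$, and the $\alpha$-th power of their scale is at most $Cn^{1-2\varepsilon\alpha m}\le Cn^{-19}$. A union bound finishes the proof. ∎

From now on $A\to\infty$. Let $T_0$ be the largest power of two not exceeding $A^{1/2-\varepsilon}$, so that $T_0^{2+2\varepsilon}=o(A)$. Let $T_c$ be the smallest $T\in\{1,2,4,\dots\}$ for which $c$ is $T$-good, and put $\tau_c=T_c^{2+2\varepsilon}$.

**Lemma 7.** *Let $n$ be large. Suppose that $c$ is $T_0$-fair, that the event in Lemma 6(3) holds, and that some image or accepted atom at $c$ has modulus at least $A/10$. Then $T_c\le T_0$. Moreover, there is a one-to-one partial matching between images $b\delta_x$ and accepted atoms $\hat b\delta_{\hat x}$ which covers all those of modulus at least $A/10$ and satisfies*
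$$
|b-\hat b|+|b|\,d(x,\hat x)\le C\tau_c.
$$

*Proof.* For every $\mu^*\in\mathcal M$,
$$
\|\hat\mu^c-\mu^*\|\le(1+\|y^c-\hat\mu^c\|)(1+\|y^c-\mu^*\|). \tag{13}
$$
If $c$ is $T$-regular, then also $1+\|y^c-\mu^*\|\le CT^\varepsilon(1+\|\mu_T-\mu^*\|)$.

Suppose first that all images have modulus less than $4T_0^2$. By fairness, either $\mu_{T_0}$ itself or the measure from Lemma 5(2) is a measure $\mu^*$ with atoms of modulus at most $4mT_0^2$ and with $W(\mu^*)(1+\|y^c-\mu^*\|)\le CT_0^{1+\varepsilon}$.

Let $\hat b$ be an accepted weight. For the pair $(\hat\mu^c,\mu^*)$, inequality (13) gives
$$
Eg(\hat\mu^c)\le C\hat\kappa_cT_0^{1+\varepsilon}\le C|\hat b|^{1/2}T_0^{1+\varepsilon}.
$$
If Lemma 4(1) applies to $\hat b$, then $|\hat b|\le CT_0^2$. If it does not, then $|\hat b|\le CT_0^{2+2\varepsilon}$. So all images and accepted atoms have modulus $o(A)$, contrary to the hypothesis.

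Hence $s_1\ge4T_0^2$. Fairness then implies that $c$ is $T_0$-good, so $T:=T_c\le T_0$. Either $\mu_T$ itself or the measure from Lemma 5(1) is a measure $\mu^*$ with $\kappa_c(\mu^*)\le CT^{1+\varepsilon}$. Its atoms of modulus greater than $T^2$ correspond one-to-one to the images of modulus greater than $T^2$, with errors at most $CT^2$.

By construction $\hat\kappa_c\le2\kappa_c(\mu^*)$. Thus (13) yields $Eg(\hat\mu^c)g(\mu^*)\le C\tau_c=o(A)$. Lemma 4(2), applied in both directions, matches the large atoms of $\mu^*$ and $\hat\mu^c$ as mutual nearest neighbors. These atoms of $\hat\mu^c$ are accepted, since $\hat\kappa_c^2\le C\tau_c=o(A)$. ∎

*Proof of Theorem 2.* We may assume $N\to\infty$. Indeed, $D_{\rm set}\le D_{\rm ord}$ and $D_{\rm ord}$ increases with $N$, so bounded subsequences are covered by the ordered case with slowly growing $N$.

Put
$$
\beta_\varepsilon=\frac{(1-\varepsilon)(1+2\alpha)}{2+2\varepsilon},
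$$
which increases to $\alpha+\frac12$ as $\varepsilon\downarrow0$. Choose $\varepsilon$ so small that $\beta_\varepsilon>1$ if $\alpha>1/2$, and that
$$
Nn^{\varepsilon-1}\to0,\qquad nT_0^{-(1-\varepsilon)(1+4\alpha)}\to0,\qquad Nt_*^{-\min\{1,\beta_\varepsilon\}}\to0. \tag{14}
$$
The first two conditions can be met because $n=NA^\alpha$ and, in all cases, $N\le n^{\gamma'}$ for some $\gamma'<(2\alpha+1)/(4\alpha+1)$. The third can be met by (4).

By Lemma 6 and (14), the following hold simultaneously w.h.p., and we work on this event:

- all grid points are $T_0$-fair, and the event in Lemma 6(3) holds;
- $r_N\ge A/2$, and at most $20N$ points have modulus at least $A/4$;
- none of these points has its frequency within $2n^{\varepsilon-1}$ of $0$ or $\pi$.

**Step 1: each large point is output exactly once.** Let $r_k\ge A/4$. By Lemma 7 and (5), every grid point $c$ with $|Z_k-c|\le3/n$ provides a partner $(\hat z,\hat a)$, the preimage of the matched atom, with
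$$
|\hat a-a_k|+nr_k|\hat z-Z_k|\le C\tau_c=o(A). \tag{15}
$$
In particular $|\hat z-Z_k|=o(1/n)$, uniformly in $k$.

The cut point $u_c$ keeps a distance $1/(2(m+1)n)$ from the partner at $c$. So $Z_k$ has distance at least $1/(3(m+1)n)$ from every cut point. Consequently all partners lie in the same interval $(u_{c-1/n},u_c]$ as $Z_k$, and only the partner at this grid point $c=c(k)$ is output. Note that $|Z_k-c(k)|\le1/n$.

Conversely, by Lemma 7 and (5), every output of modulus at least $A/3$ is the partner of a point with $r_k\ge A/4$. It remains to show that sorting the outputs gives the correct set or order.

**Step 2: a sorting error forces a near tie.** Suppose the set is wrong. Then there are $k\le N<k'$ with $r_{k'}\ge A/4$ and
$$
r_k-r_{k'}\le C\max\{\tau_{c(k)},\tau_{c(k')}\}.
$$
If the order is wrong, the same holds for some $k<k'$. Let $j\in\{k,k'\}$ attain the maximum.

Then $r_j$ lies within $C\tau_{c(j)}$ of a set $\mathcal R$ which is determined by the points other than $j$. For $*={\rm set}$, the set $\mathcal R$ consists of their $N$-th largest modulus. For $*={\rm ord}$, it consists of their $20N$ largest moduli. In both cases $|\mathcal R|/A\le C/t_*$.

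**Step 3: near ties are unlikely.** In the setting of Lemma 6(2), let $T^*$ be the smallest $T\in\{1,2,4,\dots\}$ for which $B_T$ does not occur, and put $\tau^*=(T^*)^{2+2\varepsilon}$. Then
$$
\mathbb P(\tau^*>t)\le Ct^{-\beta_\varepsilon},\qquad t\ge1. \tag{16}
$$
Regard the point $j$ as added to the remaining points. Since $T_{c(j)}\le T_0$ and $r_j>2T_0^\varepsilon$, we have $\tau_{c(j)}\le\tau^*$. Neither $\tau^*$ nor $\mathcal R$ depends on $r_j$.

The measure $n\alpha r^{-\alpha-1}dr$ on $[A/4,\infty)$ has mass at most $CN$ and density at most $CN/A$. Apply the Mecke formula, integrate over $r_j$ first, and sum over the $O(n)$ grid points. The probability of a sorting error is then at most
$$
o(1)+CN\sup_c\mathbb E\min\{1,\tau^*/t_*\}\le o(1)+CNt_*^{-\min\{1,\beta_\varepsilon\}},
$$
where we used (16) and $\beta_\varepsilon\ne1$. This tends to zero by (14). Together with (15), it proves that $nD_*\to0$ in probability. ∎

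*Proof of Corollary 1.* Apply the ordered case of Theorem 2 with slowly growing $N$. By (15), w.h.p. $|\hat Z_k-Z_k|\le C\tau^*/(nr_k)$, where $\tau^*$ belongs to the $k$-th point.

By the Mecke formula and (16), the expected number of points with modulus at least $\lambda n^{1/\alpha}$ and $\tau^*>t$ is at most $C\lambda^{-\alpha}t^{-\beta_\varepsilon}$. Since $r_k=(n/\Gamma_k)^{1/\alpha}$, it follows that $\tau^*=O_P(1)$. This proves the upper bound.

For the lower bound, let $h_n=o(n^{-1-1/\alpha})$. Divide $I_0$ into equal intervals of length $h_n'$, where $h_n=o(h_n')$ and $h_n'=o(n^{-1-1/\alpha})$. Use Lemma 3 with $N=k$, $\omega=1$ and $\zeta=\eta^+$, and let $D$ be the distance between the $k$-th entries. Let $\mathcal G$ reveal everything except, when $Z_k\in I_0$, the position of $Z_k$ inside its interval.

Resampling this position gives a change $\Lambda$ with $[\Lambda]_{Z_k}\le Cr_knh_n'=o_P(1)$. Hence every estimator satisfies
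$$
\limsup_{n\to\infty}\mathbb P\big(|\hat Z_k-Z_k|\le h_n\big)^2\le1-\int_{I_0}\rho<1.
$$
As $h_n=o(n^{-1-1/\alpha})$ was arbitrary, the error cannot be $o_P(n^{-1-1/\alpha})$. ∎
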